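# EXACTLY DISTRIBUTION-FREE RANDOMIZED ESTIMATION OF THE DISTRIBUTION FUNCTION FOR VECTOR CHANCE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Summary.** In more than one dimension, the law of the maximum deviation between the sample distribution function (d.f.) and the true d.f. depends on the true d.f. We show that this is not so for all good estimators. For continuous d.f.'s on the closed unit cube of any fixed dimension, we construct randomized estimators whose maximum deviation has, for every sample size $n$, exactly the same law under all such d.f.'s. For large $n$ their expected maximum deviation exceeds the minimax value by less than $0.27\,n^{-1/2}$, the constant being the same in every dimension (Theorem 1). The estimates are real functions and need not be d.f.'s. For large $n$ we also obtain randomized confidence bands of fixed, asymptotically minimax width whose coverage probability is exactly $1-\alpha$ under every such d.f. (Theorem 2). The main difficulty is to remove a very small dependence on the true d.f. completely, and it occupies Sections 2 to 4.

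## 1. Introduction and preliminaries

When a continuous d.f. $F$ on the line is estimated by the sample d.f. $S_n$, the law of the maximum error does not involve $F$. Simpson [2] observed that this fails in the plane. Kiefer and Wolfowitz [1] proved that $S_n$ is nevertheless asymptotically minimax in every dimension $m$. They reported that attempts to find a reasonable distribution-free procedure for $m>1$ had failed, and in the light of their theorem they judged those attempts misdirected. The theorem does not say whether such procedures exist, or how much risk they must add. These are the questions treated here.

Other work has obtained freedom from $F$ by changing the problem. The transformations of Rosenblatt [3] and Khmaladze [4] yield tests of a specified hypothesis. Bickel's method [5] compares two samples. The transport ranks of [6] replace $F$ by a different function. For the estimation of $F$ itself there are inequalities, such as those of [7] and the recent bands of [8], and there are bootstrap confidence sets [9], whose level is correct in the limit. We know of no earlier consistent estimator for $m>1$ whose maximum error is exactly distribution free.

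Let $I^m=[0,1]^m$, and let $\mathfrak F^c$ be the class of d.f.'s on $I^m$ with continuous marginals. Let $Z_1,\dots,Z_n$ be independent with common d.f. $F\in\mathfrak F^c$. We use the same letter for a d.f. and its measure. As in [1], a *procedure* selects a real function $g$, using the observations and a randomization. The loss is
$$\Delta(g,F)=\sup_{z\in I^m}|g(z)-F(z)|.$$
Observations in $R^m$ are brought to this form by a monotone change of each coordinate. The closed cube then corresponds to $[-\infty,\infty]^m$, so that the marginal d.f.'s are estimated too, and their errors count in the loss. For an estimate which is a d.f. this makes no difference. Our proofs use it.

Let $B_F$ be the continuous centered Gaussian process with covariance $F(x\wedge y)-F(x)F(y)$, and put $B_F^*=\sup|B_F|$. Define
$$\mu=\sup_{F\in\mathfrak F^c}EB_F^*,\qquad t_\alpha=\sup_{F\in\mathfrak F^c}\inf\{t:P(B_F^*\le t)\ge1-\alpha\}.$$
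Let $\Phi$ and $\varphi$ be the standard normal d.f. and density. Let $H$ be the d.f. which vanishes for $t\le\mu$ and is given, with $x=2(t-\mu)$, by
$$H(t)=\Phi(1)\,x^{1/2}\quad(0\le x\le1),\qquad H(t)=\Phi(x)\quad(x\ge1).\tag{1.1}$$
Its mean is $\mu+\tfrac12\{\Phi(1)/3+\varphi(1)\}=\mu+0.261\ldots$.

**THEOREM 1.** *For each fixed $m$ there are randomized procedures $g_n$ with the following properties.*

*(i) For every $n$, the law of $\Delta(g_n,F)$ is the same for all $F$ in $\mathfrak F^c$.*

*(ii) As $n\to\infty$, the law of $n^{1/2}\Delta(g_n,F)$ converges to $H$, together with all its moments.*

By (1.2) below, no procedure has maximum expected loss smaller than $(\mu-o(1))n^{-1/2}$. Thus exact freedom from $F$ costs less than $0.27\,n^{-1/2}$ for large $n$. We shall see in Section 7 that the limiting ratio to the minimax risk is at most $1.21$ for every $m\ge2$, and tends to one as $m\to\infty$. For a loss which takes only the values 0 and 1 there is no asymptotic cost.

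**THEOREM 2.** *Fix $m$ and $0<\alpha<1$. There are numbers $r_n=(t_\alpha+o(1))n^{-1/2}$ and randomized procedures $g_n$ such that, for all large $n$,*
$$P_F\{\Delta(g_n,F)\le r_n\}=1-\alpha\quad\text{for every }F\in\mathfrak F^c .$$
*Any numbers $r_n$ and procedures for which this probability is at least $1-\alpha$ throughout $\mathfrak F^c$ satisfy $\liminf n^{1/2}r_n\ge t_\alpha$.*

These are existence theorems. The constructions require very large $n$, and for smaller $n$ assertion (i) is met by a trivial procedure with constant loss.

The proof runs as follows. In Section 5 we enlarge the error of $S_n$ by a random amount, chosen from the data, so that the d.f. of the loss becomes a fixed function plus a remainder of order $\exp(-n^{c})$. The remainder depends on $F$. We cancel it by using, with very small probability, a second procedure. This is made from a *reservoir*, a procedure which is exactly distribution free but only rarely accurate. It is not enough for the remainder to be numerically small. It must be small in a norm which measures the amount of randomization needed to cancel it. Section 2 defines this norm, Section 3 shows that rare events have small norm, and Section 4 constructs the reservoir.

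Several devices are borrowed. The removal of bias by iterating the Bernstein operator is the iterated bootstrap (see [10]). The updating of a guess at a violated constraint, in Section 4, comes from learning by queries [11]. Lemma 3 uses Whitney's method of patching Taylor polynomials. The quadratic in Lemma 2 plays the part it has in the binomial estimator of Hodges and Lehmann.

We shall use the following known results.

**A.** ([1], (1.5), (1.6), (1.8) and Lemma 14.) The variable $n^{1/2}\Delta(S_n,F)$ converges in law to $B_F^*$, whose tail has a Gaussian bound uniformly in $F$. Hence $\mu$ and $t_\alpha$ are finite. If $W\ge0$ is continuous, nondecreasing, not identically zero, and of at most polynomial growth, then $S_n$ is asymptotically minimax for the loss $W(n^{1/2}\Delta)$. Consequently any procedures satisfy
$$\liminf_{n\to\infty}\ \sup_{F\in\mathfrak F^c}E_FW(n^{1/2}\Delta(g_n,F))\ \ge\ \sup_{F\in\mathfrak F^c}EW(B_F^*).\tag{1.2}$$
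(The result is stated in [1] for $R^m$. A procedure for $I^m$ gives one for $R^m$ with no greater loss.)

**B.** Let $Y=\max_j(Y_j+c_j)$, where the finitely many $Y_j$ are jointly normal with means 0 and variances at most $1/4$. Put $\psi(t)=\Phi^{-1}(P\{Y\le t\})$. Then $\psi$ is concave [12], $\psi(t+s)\ge\psi(t)+2s$ for $s\ge0$ [13], and $\psi(EY)\ge0$ [14].

**C.** ([15].) For $m=1$, $P\{\Delta(S_l,F)>xl^{-1/2}\}\le2e^{-2x^2}$.

From now on $\epsilon$ is fixed, with $0<\epsilon\le10^{-5}/m$, and $n$ is larger than a number depending on $m$ and $\epsilon$ (and on $\alpha$, for Theorem 2). The letter $C$ denotes constants depending at most on $m$ and $\epsilon$. We put
$$r_0=n^{-1/2}/\log n,$$
and we let $k$ be the power of 2 with $\frac12n^{1-2\epsilon}<k\le n^{1-2\epsilon}$. We disregard the null event that two observations share a coordinate or that one lies on the boundary of $I^m$. All randomizations below are given by countable sums and integrals over real parameters, and are Borel functions of the observations.

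## 2. A norm for the dependence of the loss on F

A *face* is a function of $F$ of the form $\ell(F)=c\pm F(x)$, where $x\in I^m$. We call $c$ its constant. Taking $x=\mathbf 0$ shows that constants are faces. A *gauge* $L$ is the maximum of finitely many faces. Its *weight* is $e^{c_*/2}$, where $c_*$ is the largest of 0 and the constants of its faces.

A *grid* divides $I^m$ into rectangular cells by finitely many hyperplanes parallel to the coordinate planes. We write $x^-$ and $x^+$ for the lowest and highest vertices of a cell. A *step function* $g$ is constant on each cell and has values in $[0,1]$. Its *faces* are $F(x^+)-g$ and $g-F(x^-)$, two for each cell, and their maximum is $\Delta(g,F)$. A gauge is *proper* if $L\ge\Delta(g,\cdot)$ for a specified step function $g$.

**LEMMA 1.** *For every proper gauge $L$ there is a function $g'$ with $\Delta(g',F)=L(F)$ for all $F\in\mathfrak F^c$.*

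PROOF. Write each constant face as $c-F(\mathbf 0)$. For each face $c+F(x)$, choose a sequence of distinct points increasing to $x$, and put $g'=\min(g,-c)$ on it. For each face $c-F(x)$, choose a sequence decreasing to $x$, and put $g'=\max(g,c)$ on it. Take these sequences disjoint, and put $g'=g$ elsewhere. Since $F$ is continuous and monotone, $\Delta(g',F)=\max\{\Delta(g,F),L(F)\}=L(F)$. ∎

Let $\mathcal P_l$ be the class of functions of $F\in\mathfrak F^c$ and $r\ge0$ of the form
$$u(F,r)=E_F\int 1\{L(F)\le r\}\,\nu_Z(dL),\qquad Z=(Z_1,\dots,Z_l),\tag{2.1}$$
where each $\nu_z$ is a positive measure on gauges. The *mass* of this representation is the supremum over $z$ of the $\nu_z$-integral of the weight. It is required to be finite, and it bounds the total measure of every $\nu_z$. We write $\mathcal P_l^*$ when only proper gauges occur. If in addition the $\nu_z$ are probability measures, Lemma 1 gives a procedure whose loss has d.f. $u(F,\cdot)$. We therefore seek such a $u$ which does not depend on $F$.

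Sums of members of $\mathcal P_l$ belong to $\mathcal P_l$ and require no new observations. If $u\in\mathcal P_l$ and $v\in\mathcal P_{l'}$, then $uv\in\mathcal P_{l+l'}$: use disjoint samples and take the maximum of the two gauges. The mass of $uv$ is at most the product of the masses, and $uv$ is proper if either $u$ or $v$ is.

We write $\|u\|_l\le B$ if there is a function $h\in\mathcal P_0$ *of $r$ alone* such that $h+u$ and $h-u$ belong to $\mathcal P_l$, and all three have mass at most $B$. Then
$$\|u+v\|_l\le\|u\|_l+\|v\|_l,\qquad\|uv\|_{l+l'}\le\|u\|_l\,\|v\|_{l'}.\tag{2.2}$$
The second inequality follows from $2(hh'\pm uv)=(h+u)(h'\pm v)+(h-u)(h'\mp v)$. A right-continuous function $f(r)$ satisfies $\|f\|_0\le2|f(0)|+2\int e^{r/2}|df|$. We shall use this without comment when multiplying by functions of $r$.

For $f$ absolutely continuous on $[-1,\infty)$, put $\langle f\rangle=|f(-1)|+\operatorname{ess\,sup}e^{y}|f'(y)|$. A *factor* is a function $f(r\pm F(x))$ with $f$ nonnegative and nondecreasing. Since
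$$f(r\pm F(x))=f(-1)+\int_{-1}^\infty1\{a\mp F(x)\le r\}f'(a)\,da,$$
a factor belongs to $\mathcal P_0$ and has mass at most $5\langle f\rangle$.

A *form* is a countable linear combination of finite products of factors,
$$\chi=\sum_ia_i\prod_jf_{ij}(r\pm F(x_{ij})),\qquad\text{with}\quad[\chi]=\sum_i|a_i|\prod_jC_0\langle f_{ij}\rangle<\infty .$$
Here $C_0\ge5$ is an absolute constant to be fixed in Lemma 2. The form is *positive* if all $a_i\ge0$; it then belongs to $\mathcal P_0$ with mass at most $[\chi]$. Clearly $[\chi\chi']\le[\chi][\chi']$. If $f$ is not monotone, $f(r\pm F(x))$ is still a form, with $[\,\cdot\,]\le2C_0\langle f\rangle$.

**LEMMA 2.** *If $C_0$ is large enough, then for every form $\chi$ both functions $[\chi](2-e^{-r})\pm\chi$ belong to $\mathcal P_2$, with mass at most $C[\chi]$.*

PROOF. Put $p=F(x)$ and $\omega=1-(1\{Z_1\le x\}-\frac12)(1\{Z_2\le x\}-\frac12)$. Then $0\le\omega\le5/4$, and
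$$e^p+e^{1-p}+4\int_0^1e^{|p-c|}\{1-(c-\tfrac12)^2\}\,dc=8+8(p-\tfrac12)^2=16-8E_F\omega.\tag{2.3}$$
Indeed, the first two members have the same image under $d^2/dp^2-1$, are symmetric about $p=\frac12$, and agree there.

For a gauge $L\le1$ we have $e-e^{L-r}=\int_{-1}^\infty1\{L+a\le r\}e^{-a}da\in\mathcal P_0$. Multiply (2.3) by $e^{-r}$ and solve for $e^{p-r}$, or for $e^{1-p-r}$. It follows that, for an absolute constant $c_1$, both functions $c_1-16e^{-r}+e^{-(r\pm p)}$ belong to $\mathcal P_2$ with bounded mass.

If $f$ defines a factor and $\langle f\rangle\le1$, then $4-e^{-y}-f(y)$ is nonnegative and nondecreasing. Hence, with $h_0=c_1+4-16e^{-r}$, the function $h_0-f(r\pm p)$ belongs to $\mathcal P_2$ with bounded mass. For $d$ such factors,
$$h_0^d-\prod_{j\le d}f_j=\sum_{j\le d}(h_0-f_j)\,h_0^{d-j}\prod_{i<j}f_i .$$
Only one member of each product on the right needs observations. So the right side belongs to $\mathcal P_2$, with mass at most $C_0^d$ if $C_0$ is large. For such $C_0$, the function $C_0^d(2-e^{-r})-h_0^d$ is also nonnegative and nondecreasing. This proves the assertion for a product of factors with the minus sign. With the plus sign it is obvious, and the general case follows by addition. ∎

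The function $2-e^{-r}$ is the same for all forms. We may therefore average over forms which depend on $l$ other observations, and obtain
$$\Big\|E_F\int\chi\,d\nu_Z\Big\|_{l+2}\le C\sup_z\int[\chi]\,d\nu_z.\tag{2.4}$$

**LEMMA 3.** *Let $\Sigma\subset[0,1]^d\times[0,8]$ be convex, with $d\ge1$. Let $f$ have continuous partial derivatives of orders $0,\dots,2d+3$ on $\Sigma$, all bounded by $B$. For any $x_1,\dots,x_d$ there is a form $\chi$, with $[\chi]\le B(Cd)^{Cd}$, which equals $f(F(x_1),\dots,F(x_d),r)$ whenever this argument lies in $\Sigma$.*

PROOF. Use the $d'=d+1$ variables $y_0=r$ and $y_i=r+F(x_i)$. The change multiplies the derivative bound by at most $(Cd)^{Cd}$; call the new bound $B'$.

For $\delta=2^{-j}$, the functions $\phi_a=\prod_i(1-|y_i-a_i|/\delta)_+$, with $a\in\delta\mathbb Z^{d'}$, form a partition of unity. For each $\phi_a$ whose support meets $\Sigma$, let $P_a$ be the Taylor polynomial of $f$ of degree $2d'$ at a point of the intersection. Then $f_j=\sum\phi_aP_a$ tends to $f$ on $\Sigma$.

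On $\Sigma$, the difference $f_{j+1}-f_j$ is a sum of at most $(C/\delta)^{d'}$ terms $\phi_a\phi'_{a'}(P'_{a'}-P_a)$, where primes refer to level $j+1$. In each term the two supports share a point $y^0\in\Sigma$. By Taylor's theorem, the coefficient of $(y-y^0)^\gamma$ in $P'_{a'}-P_a$ is at most $2B'(2d'\delta)^{2d'+1-|\gamma|}$ in absolute value. The function $\phi_a\phi'_{a'}(y-y^0)^\gamma$ is a product of functions of single variables, and the $i$th of these has $\langle\,\cdot\,\rangle\le C(\gamma_i+1)(2\delta)^{\gamma_i}/\delta$. Hence $f_{j+1}-f_j$ agrees on $\Sigma$ with a form satisfying $[\,\cdot\,]\le B(Cd)^{Cd}\delta$. The same estimate with $\delta=1$ applies to $f_0$. Now sum over $j$. ∎

## 3. Rare events have small norm

A *cone* is a product
$$\Psi=\prod_jA_j,\qquad A_j=\big(1-e^{-\lambda_j(r-\ell_j(F))}\big)_+,$$
of at most $n^{3m}$ members. The faces $\ell_j$ are required to have constants in $[-3,3]$, and the *rates* $\lambda_j$ to lie in $[\log^2n,\,n^{0.55}]$. We write $\Psi_j=\prod_{i\le j}A_i$.

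A cone is the d.f. of $\max_j(\ell_j+\xi_j/\lambda_j)$, where the $\xi_j$ are independent standard exponential variables. It thus belongs to $\mathcal P_0$ with mass at most $C$. It is proper if its faces include those of a step function.

Let $\lambda_-$ be a lower bound for the rates, and let $\kappa\le4$ satisfy $\lambda_-\kappa\ge\log^2n$. Put $A_i^\circ=\max(A_i,1-e^{-\lambda_i\kappa})$. Then $[1-A_i^\circ]\le C\lambda_ie^{-\lambda_i\kappa}$. Replacing the $A_i$ by the $A_i^\circ$ one at a time, we obtain
$$\Psi=1+X-\sum_iY_i\Psi_{i-1},\qquad X=\prod_iA_i^\circ-1,\qquad Y_i=(A_i^\circ-A_i)\prod_{j>i}A_j^\circ .\tag{3.1}$$
Here $X$ and the $Y_i$ are forms, and
$$[X]\le e^{-\lambda_-\kappa/2},\qquad[Y_i]\le n,\qquad Y_i=0\ \text{ unless }\ \ell_i(F)>r-\kappa.\tag{3.2}$$
In particular $Y_i=0$ for $r\ge8$.

Now let at most $2n$ observations be divided into at most $m+2$ fixed *blocks*, each containing at least $k$ observations. A *mixture* is a function
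$$T(F,r)=E_F\int\chi\Psi\,d\nu_Z ,$$
in which each *term* $\chi\Psi$ is the product of a form and a cone. Its *size* is $\sup_z\int[\chi]\,d\nu_z$. It has *radius* at most $\rho$ if each face $\ell$ of each cone satisfies $\ell(S)\le\rho$ for the sample d.f. $S$ of some block. We say that the face refers to that block.

The next lemma converts improbability into small size.

**LEMMA 4.** *Let $T$ be a mixture of size $B$, and let $S$ be the sample d.f. of one of its blocks, which has $l$ observations. Let $J\subset[0,8]$ and $6/l\le\rho\le v\le1$. Suppose that each term is accompanied by a set $\Omega$, which is a union of at most $d\le n^{2m}$ disjoint rectangles or the complement of such a union, and which satisfies $S(\Omega)+\rho\le v$. Suppose that, for $r\in J$, the term vanishes unless*
$$F(\Omega)\ge S(\Omega)+\rho.\tag{3.3}$$
*Then, after the block is enlarged by at most $l\rho/2$ observations, $T$ agrees for $r\in J$ with a mixture of size at most*
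$$B\,n^{Cd}\exp(-l\rho^2/6v).$$
*No new cones occur. The radius increases by at most $\rho$, and does not increase if no face refers to this block.*

The set $\Omega$ may depend on the observations. When $v=1$, terms with $S(\Omega)+\rho>1$ vanish on $J$ and are simply dropped.

PROOF. Let $s=\lfloor l\rho/2\rfloor$. Apart from a constant, $F(\Omega)$ is a signed sum of at most $2^md$ values of $F$. Apply Lemma 3 to $F(\Omega)^{-s}$ on the convex set (3.3). We obtain a form $\omega$ which equals $F(\Omega)^{-s}$ on that set for $r\le8$, and which satisfies
$$[\omega]\le n^{Cd}(S(\Omega)+\rho)^{-s}.$$
Add $s$ observations to the block. Multiply each term by $\omega$ and by the indicator that all the new observations fall in $\Omega$. This does not change $T$ on $J$. Neither does averaging over the permutations of the enlarged block, which we now do. The sample d.f. of the enlarged block differs from that of any $l$ of its members by at most $\rho/2$, which gives the statement about the radius.

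To bound the size, fix the observations. There are at most $n^{Cd}$ subsets of the enlarged block which can be cut out by a set $\Omega$. Consider one of them, with $ly+s$ members. If a term with this subset survives, then $S(\Omega)=y$, and so $y+\rho\le v$. The proportion of permutations which put members of the subset in the last $s$ places is at most $(y+s/l)^s\le(y+\rho/2)^s$. The contribution of this subset to the size is therefore at most
$$Bn^{Cd}\Big(\frac{y+\rho/2}{y+\rho}\Big)^s\le Bn^{Cd}e^{-s\rho/2v}.$$
Since $s\ge l\rho/3$, the lemma follows. ∎

**LEMMA 5.** *Let $T$ be a mixture based on $l\le n$ observations, with size $B$, radius at most $\rho$, and rates in $[\lambda_-,\lambda]\subset[\log^2n,n^{0.55}]$. Suppose that*
$$\lambda_-\rho\ge\log^2n,\qquad\rho\ge\lambda n^{-1+3\epsilon}.\tag{3.4}$$
*Then $\|T\|_{l'}\le Be^{7\lambda\rho}$ for some $l'\le l(1+n^{-1/6})$.*

PROOF. Every mixture has radius at most 4, so we may take $\rho\le4$. We deduce the assertion for $\rho<2$ from that for $2\rho$; for $\rho\ge2$ the argument needs no induction. We count the observations at the end. Each form is the difference of two positive forms. It therefore suffices to obtain the bound $\frac12Be^{7\lambda\rho}$ when all the $\chi$ are positive. In that case $T\in\mathcal P_l$ with mass at most $CB$, and we have only to deal with $-T$.

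Put $h=\exp\{2\lambda\min(r,3\rho)\}$, and define $h_j$ in the same way with $\lambda_j$ for $\lambda$. Let
$$K_j=(h/h_j)\min\{h_j,\ e^{\lambda_j(r+\ell_j)}\}.$$
The minimum equals $\int_0^\infty1\{h_j\ge y\}\,1\{\lambda_j^{-1}\log y-\ell_j\le r\}\,dy$, and $h/h_j$ is nondecreasing. Hence $K_j\in\mathcal P_0$, with mass at most $Ce^{6\lambda\rho}$.

For $r\le3\rho$ we have $K_j=h(1-A_j)$. For $r\ge3\rho$, the difference $K_j-h(1-A_j)$ equals the form
$$D_j=e^{6\lambda\rho}\big[\min\{1,e^{\lambda_j(r+\ell_j-6\rho)}\}-\min\{1,e^{-\lambda_j(r-\ell_j)}\}\big],\qquad[D_j]\le ne^{6\lambda\rho}.$$
Since $1-\Psi=\sum_j(1-A_j)\Psi_{j-1}$, it follows that
$$-\Psi=\Big\{(h-1)\Psi+\sum_jK_j\Psi_{j-1}\Big\}-h-1\{r\ge3\rho\}\sum_jD_j\Psi_{j-1}.\tag{3.5}$$
Multiply by $\chi$ and average. The braces give a member of $\mathcal P_l$ of mass at most $Bn^Ce^{6\lambda\rho}$. In the last sum, expand $\Psi_{j-1}$ by (3.1) with $\kappa=\rho$. By (2.4), the term $-h$ and the terms coming from $1+X$ have norm at most $Bn^Ce^{6\lambda\rho}$.

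There remain the terms containing some $Y_i$. They form a mixture of size at most $Bn^Ce^{6\lambda\rho}$, which is needed only for $3\rho\le r<8$. For such $r$, a term vanishes unless $\ell_i(F)>2\rho$. This is impossible if $\rho\ge2$. Otherwise it implies $\ell_i(F)-\ell_i(S)>\rho$ for the block to which $\ell_i$ refers. This is (3.3) for a set $\{z\le x\}$ or its complement.

Sort the terms according to that block. Apply Lemma 4 with $v=1$ and with $\rho'=\min(\rho,n^{-1/5})$ in place of $\rho$. The new radius is at most $2\rho$. By induction, these terms have norm at most
$$Bn^C\exp(6\lambda\rho-k\rho'^2/6+14\lambda\rho).$$
If $\rho'=\rho$, then $k\rho'^2\ge\frac12n^\epsilon\lambda\rho$ by (3.4). If $\rho'=n^{-1/5}$, then $k\rho'^2\ge n^{0.59}$, while $\lambda\rho\le2n^{0.55}$. In both cases the last bound is at most $B$.

Thus $-T$ is the sum of a member of $\mathcal P_l$ and a function of finite norm, with mass and norm at most $Bn^Ce^{6\lambda\rho}$. Since $\lambda\rho\ge\log^2n$, the required bound follows. Finally, there are at most $\log_2(2n)$ steps of induction. Each multiplies the number of observations by at most $1+n^{-1/5}$, and (2.4) adds two more. ∎

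## 4. Construction of a reservoir

Let $J=[\tau,\tau')$, where $\tau\le2$ and either $\tau'\le2$ or $\tau'=\infty$. We call $R\in\mathcal P_l^*$ a *reservoir for $J$ of cost $G$* if:

- $R=0$ for $r<\tau$;
- on $J$, $R$ is a function of $r$ alone and is at least 1;
- the mass of $R$ and $\|R\|_l$ are at most $G$.

The following lemma explains the name.

**LEMMA 6.** *Let $R$ be such a reservoir, and let $\|e\|_{l'}\le B$. There is a $V\in\mathcal P^*_{l+l'}$, vanishing for $r<\tau$, such that $V+e$ agrees on $J$ with a member of $\mathcal P_0$ which depends on $r$ alone. The mass of that member, the mass of $V$, and $\|V\|_{l+l'}$ are at most $CG^2B$.*

PROOF. Let $\theta(r)$ be the value of $R$ on $J$. Extend it by zero on the left and as a constant on the right. It is nondecreasing, and $\int e^{r/2}d\theta\le CG$. Hence $\|1_J/\theta\|_0\le CG$, and $e'=e\,1_J/\theta$ has norm at most $CGB$. Let $h$ be the function which accompanies $e'$ in the definition of the norm, and put $V=R(h-e')$. Then $V+e=\theta h$ on $J$. The bounds follow from (2.2). ∎

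We first construct approximate reservoirs for short intervals. Their error becomes small faster than their cost becomes large.

**LEMMA 7.** *Let $r_0\le\tau<1$, $w=\tau n^{-\epsilon}$, and $J=[\tau,\tau+w)$. Let $M$ be an integer with $n^{8\epsilon}\le M\le n^m$, and put $l=2(m+1)k$. There are $U\in\mathcal P_l^*$ and a function $e$ with the following properties.*

*(a) On $J$, $U+e$ depends on $r$ alone and is at least 1.*

*(b) The mass of $U$ and $\|U\|_l$ are at most $\exp(M\log^{m+2}n)$.*

*(c) $\|e\|_l\le\exp(-Mn^{\epsilon/2})$, and $e=0$ if $M=n^m$.*

PROOF. All cones in this proof have rate $\lambda=1/(4w)$. Put $\rho=M^{3/4}\tau$. Then (3.4) holds with $3\rho$ in place of $\rho$, and $3\lambda\rho\le M$. Take $m$ blocks of $k$ observations. Form a grid from all the coordinates of all these observations. Let $S$ be the sample d.f. of the first block, so that $S(x^+)-S(x^-)\le m/k$ for every cell. We divide the proof into five paragraphs.

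**1. Control of the cells.** Let $X_{ij}$ be the $j$th smallest $i$th coordinate in block $i$, and let $F_i$ be the $i$th marginal of $F$. Put $\tau_1=\tau/(20m)$. Let $\Pi$ be the cone with faces
$$\tau-\tau_1\pm\{F_i(X_{ij})-j/k\},\qquad i\le m,\quad j\le k.$$
It has radius at most $\tau$. The $m$ sets of values $F_i(X_{ij})$ are independent sets of uniform order statistics. Hence $\pi(r)=E_F\Pi$ does not depend on $F$.

If $r\in J$ and $\Pi>0$, then $|F_i(X_{ij})-j/k|<2\tau_1$ for all $i$ and $j$. Consequently
$$F(x^+)-F(x^-)\le m(4\tau_1+1/k)\le\tau/4\quad\text{for every cell}.\tag{4.1}$$

We need a lower bound for $\pi(\tau)$. Let $b$ be the least power of 2 such that $2(kb)^{-1/2}\le\tau_1/2$. Then $b\le Cn^{2\epsilon}\log^2n$. Divide $[0,1]$ into $b$ equal intervals. The probability that each contains exactly $k/b$ of $k$ uniform variables is at least $(k+1)^{-b}$, because this is the most probable outcome. Given this event, apply C in each interval. With conditional probability at least $2^{-b}$, the maximum deviation of the sample d.f. is at most $\tau_1/2$. When this happens in all $m$ blocks, $\Pi\ge\frac12$ at $r=\tau$. Therefore
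$$1/\pi(\tau)\le\exp(n^{3\epsilon})\le e^M.\tag{4.2}$$

**2. Queries.** Put $\phi(s)=\min(s_+,4)$ and $y=1+(r-\tau)/w$. To *query* a point $x$ means to multiply by
$$q_a=\phi\Big(y+\frac{F(x)-a}{w}\Big)\,\phi\Big(y-\frac{F(x)-a}{w}\Big)$$
and to integrate with respect to $da/w$ over $[-1,2]$. We call $a$ the *answer*. The function $q_a$ is a product of two factors, each with $[\,\cdot\,]\le n$. For $r\in J$,
$$q_a=0\ \text{ unless }\ |F(x)-a|<2w,\qquad\int q_a\,da/w=\tfrac43y^3.\tag{4.3}$$
Write $\theta(r)=\frac43y^3$ on $J$, and extend $\theta$ continuously by constants, so that it is a factor.

We can now dispose of the case $M=n^m$. Start with $\Pi$, and query all $(mk+2)^m\le M$ vertices of the grid. Let the step function $g$ take on each cell the answer for $x^+$, truncated to $[0,1]$. For every face $\ell$ of $g$, multiply by the factor $\min\{1,2(r-\ell)_+/\tau\}$. The result is proper. By (4.1) and (4.3), these last factors equal 1 wherever the rest of the term is positive and $r\in J$. So the expectation on $J$ is $\pi(r)$ times a fixed power of $\theta(r)$. Divide it by $\pi(\tau)$ to obtain $U$. Its size is at most $n^{CM}$, and Lemma 5 gives (b).

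**3. A tree of guesses.** Let $M<n^m$. Number the intervals of the grid along each axis. A *dyadic rectangle* is a product of dyadic runs of these intervals, and its *shape* is the list of the lengths of the runs. There are at most $\Lambda=(1+\lfloor\log_2n\rfloor)^m$ shapes, and distinct rectangles of the same shape are disjoint. For each vertex $x$, binary expansion divides $\{z\le x\}$ into a family $\mathcal D(x)$ of at most $\Lambda$ dyadic rectangles.

A path in our tree carries a term and a set $\mathcal Q$ of dyadic rectangles, each with a correction $\gamma(Q)$. At the start, the term is $\Pi$ and $\mathcal Q$ is empty. The current guess is the step function whose value on a cell is
$$S(x^+)+\sum_{Q\in\mathcal Q\cap\mathcal D(x^+)}\gamma(Q),$$
truncated to $[0,1]$. Let $\Psi=\prod A_j$ be the cone formed from its faces. We split the path according to the identity
$$1=\Psi+\sum_j(1-A_j)\Psi_{j-1}.\tag{4.4}$$
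The branch which is multiplied by $\Psi$ ends in *success*.

In branch $j$ we perform a *round* of exactly $q=1+2^m\Lambda$ queries, with repetitions if necessary. We query the vertex which occurs in $\ell_j$. We also query the vertices of all rectangles in $\mathcal D(x^+)$, where $x^+$ belongs to the cell of $\ell_j$. The answers give estimates $\hat\ell$ of $\ell_j(F)$ and $\hat F(Q)$ of $F(Q)$. Each $Q\in\mathcal D(x^+)\setminus\mathcal Q$ for which
$$|\hat F(Q)-S(Q)|>\tau/(8\Lambda)$$
is added to $\mathcal Q$, with $\gamma(Q)=\hat F(Q)-S(Q)$. If none is added, the round is *idle*.

If now $\sum|\gamma(Q)|>\rho$, the path ends in a *failure of the first kind*. If not, and $M$ rounds have been made, it ends in a *failure of the second kind*. Otherwise we return to (4.4) with the new guess.

Finally, a path which ends after $i$ rounds is multiplied by $\theta^{q(M-i)}$. By (4.3) and (4.4), the total of all paths is $\theta^{qM}\Pi$ on $J$.

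**4. Successes.** The function $1-A_j$ decreases with $r$, but it can be absorbed in the query of the vertex of $\ell_j$. One of the two factors of that query is $\phi(s)$, where $s=y-(\ell_j-\hat\ell)/w$. We have $r-\ell_j=\tau-\hat\ell+w(s-1)$. Moreover $0<s<4$ whenever $r\in J$ and the query is positive. So, without any change on $J$, we may replace $(1-A_j)\phi(s)$ by
$$\phi(s)\min\big\{1,\ \exp[-\lambda(\tau-\hat\ell)-(\phi(s)-1)/4]\big\}.\tag{4.5}$$
Since $se^{-s/4}$ increases on $[0,4]$, this is a factor. It satisfies
$$[\,\cdot\,]\le n\min\{1,e^{-\lambda(\tau-\hat\ell)}\}.\tag{4.6}$$

Every path is now a positive form times a cone, and the successes are proper. Every guess which is used in (4.4) has $\sum|\gamma(Q)|\le\rho$. So the radius is at most $\rho+m/k\le2\rho$. Each round has at most $2n^m$ branches and $q$ queries. After division by $\pi(\tau)$, the total size is therefore at most $n^{CqM}\le\exp(CM\log^{m+1}n)$.

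Let $U$ and $e$ be the expectations of the successes and of the failures, divided by $\pi(\tau)$. Then $U+e=\theta^{qM}\pi(r)/\pi(\tau)\ge1$ on $J$, which is (a). Lemma 5 gives (b).

**5. Failures.** We are free to alter $e$ outside $J$. Let $r\in J$, and consider an $F$ at which a given path does not vanish. By (4.3), all its estimates $\hat F(Q)$ are correct to within $2^{m+1}w$.

In a failure of the first kind, there are a shape and a sign for which the corresponding $|\gamma(Q)|$ have sum at least $\rho/(2\Lambda)$. Each of them exceeds twice $2^{m+1}w$. Hence the union of these rectangles, or its complement according to the sign, is a set $\Omega$ with
$$F(\Omega)\ge S(\Omega)+\rho/(4\Lambda).$$
If $\rho/(4\Lambda)>1$, these failures vanish on $J$. Otherwise apply Lemma 4 with $d=M\Lambda$ and $v=1$. The radius becomes at most $3\rho$. The size is multiplied by at most $n^{CM\Lambda}\exp(-k\rho^2/96\Lambda^2)$, and
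$$\frac{k\rho^2}{96\Lambda^2}\ge\frac{M^{3/2}n^{-2\epsilon}}{192\Lambda^2\log^2n}\ge Mn^\epsilon .$$

In a failure of the second kind, at most $8\Lambda M^{3/4}\le M/2$ rounds are not idle. In an idle round, the guess on the cell concerned is within $\tau/8+2^{m+1}\Lambda w$ of $F(x^+)$. By (4.1) and (4.3), it follows that $\hat\ell\le\tau/2$. Thus paths which have an idle round with $\hat\ell>\tau/2$ vanish on $J$, and may be discarded. In the others, (4.6) supplies a multiplier $e^{-\lambda\tau/2}=e^{-n^\epsilon/8}$ for each of at least $M/2$ rounds.

Both kinds of failure are thus represented on $J$ by mixtures of size at most $\exp(CM\log^{m+1}n-Mn^\epsilon/16)$. Lemma 5 gives (c). ∎

**LEMMA 8.** *There is a reservoir for $[r_0,\infty)$, of cost at most $\exp(n^{10\epsilon})$, which uses at most $n^{1-3\epsilon/4}$ observations.*

PROOF. Fix an interval $J$ as in Lemma 7. We show by downward induction on $M$ that $J$ has a reservoir of cost at most $\exp(2M\log^{m+2}n)$.

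For $M=n^m$ take $1\{r\ge\tau\}U$. For smaller $M$, let $M'=\min(n^m,\lceil Mn^{\epsilon/4}\rceil)$. Apply Lemma 6 to the reservoir for $M'$ and to the function $-e$ belonging to $M$. The resulting $V$ has mass and norm at most
$$C\exp(4M'\log^{m+2}n-Mn^{\epsilon/2})\le1 .$$
On $J$, the function $U+V=(U+e)+(V-e)$ depends on $r$ alone and is at least 1. So $1\{r\ge\tau\}U+V$ is the required reservoir.

The value $M=\lceil n^{8\epsilon}\rceil$ is reached in at most $C$ steps. Thus $J$ has a reservoir which uses $Ck$ observations and has cost at most $G=\exp(3n^{8\epsilon}\log^{m+2}n)$.

Starting at $r_0$, at most $n^\epsilon\log n$ consecutive intervals of this kind bring us to a point $\tau^*\in[1,2]$. The constant gauge $\tau^*$ is proper, so $1\{r\ge\tau^*\}$ is a reservoir for $[\tau^*,\infty)$.

We join these reservoirs from left to right. Suppose that $R$ serves for the union of the first few intervals. Apply Lemma 6 to the reservoir for the next interval, with $e=R$. Then $R+V$ equals $R$ on the earlier intervals and is free of $F$ on the new one. It remains at least 1, since it is nondecreasing in $r$. Each such step multiplies the cost by at most $CG^2$ and adds at most $Ck$ observations. The lemma follows. ∎

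## 5. A procedure which is almost distribution free

We use a main block of $n_0=\lfloor n-n^{1-\epsilon/2}\rfloor$ observations, with sample d.f. $S$, and two further blocks of $k$ observations each. Put
$$t=n_0^{1/2}r,\qquad K=\lceil n^{32\epsilon}\rceil,\qquad N=K^m,\qquad q=N^2,\qquad\eta=n^{-1/2-\epsilon}.$$
Note that $N^{40}\le n^{1/50}$.

The second block determines a *coarse grid*. It has $K$ slabs in each direction, each containing at most $2k/K$ points of that block. Let $p$ be the vector of the $F$-probabilities of its $N$ cells. Let $\hat p$ be the vector of their relative frequencies in the third block.

Let $\Psi'$ be the cone of rate $n^{1/2+2\epsilon}$ with faces
$$\pm\{F(x)-S(x)\}+\eta\zeta_{x\pm},\qquad x\ \text{a coarse vertex}.$$
The $\zeta_{x\pm}$ are independent, and each is 1 plus the average of $7q$ independent uniform variables on $[0,1]$. Expectations include them.

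The coordinates of the main block determine a *fine grid*. Let $\Psi''$ be the cone of rate $n^{1/2+13\epsilon}$ formed from the faces of the step function which equals $S(x^+)$ on each fine cell. This cone is proper.

Given the coarse grid, the expectation of $\Psi'$ is a function $\beta(p,t)$ of $p$ and $t$ only. For a function $f$ of $(p,t)$, let $|f|_j$ be the largest absolute value of a derivative of order at most $j$. Here each differentiation is either in $t$ or along an edge vector of the simplex. Put $\mu_n=\mu+3n^{-\epsilon}$, and let $\kappa(t)$ be the derivative of $\log H(t-3n^{-\epsilon})$.

**LEMMA 9.** *(a) $|\beta|_j\le N^{15j}$ for $j\le2q$.*

*(b) For all $p$ and almost all $t\ge\mu_n+1/\log n$,*
$$\beta\ge\Phi(2(t-\mu_n))-n^{-1/4},\qquad\partial\beta/\partial t\le\kappa\beta+n^{-1/4}.$$

*(c) For all $p$, $\beta(p,t_\alpha+2/\log n)\ge1-\alpha+c/\log n$, where $c>0$ depends only on $\alpha$.*

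PROOF. We have $\beta=Ef(y,t)$, where $y=n_0^{1/2}(S-F)$ on the coarse vertices and $f(y,t)=\prod_{x,\pm}A(t\pm y_x)$. Here $A$ is the d.f. of the *offset* $n_0^{1/2}(\eta\zeta+\xi n^{-1/2-2\epsilon})$, with $\xi$ standard exponential. Since $\zeta$ involves $7q$ uniform summands, $|A^{(j)}|\le(Cqn^\epsilon)^j$ for $j<7q$. Hence the derivatives of $f$ of order $j<7q$, along vectors with coordinates in $[-1,1]$, are bounded by $N^{4j}$.

Let $v_c$ be the vector of the values $1\{z\le x\}$, for $z$ in cell $c$ and $x$ a coarse vertex. Put $b_c=v_c-\sum_{c'}p_{c'}v_{c'}$. Then $\beta$ is obtained by applying to $f$, $n_0$ times in succession, the averaging operator
$$\mathcal M_pf(y)=\sum_cp_cf(y+n_0^{-1/2}b_c)=f(y)+\frac1{n_0}\sum_cp_c\int_0^1(1-s)f''(y+sn_0^{-1/2}b_c)[b_c,b_c]\,ds,$$
and setting $y=0$.

Differentiate the last expression $a\ge1$ times along edges. Each differentiation falls on $p_c$, on one of the two vectors in brackets, or on the argument of $f''$. The result is $n_0^{-1}$ times a combination, of total weight at most $5^a$, of translates of derivatives of $f$ of order at most $a+2\le3a$.

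Now use Leibniz's rule for $j$ differentiations. For each of the at most $j^j$ partitions of them into $i$ groups, there are at most $n_0^i$ ways to assign the groups to distinct copies of $\mathcal M_p$. Each assignment carries the multiplier $n_0^{-i}$. Therefore $|\beta|_j\le(5jN^{12})^j\le N^{15j}$, which is (a).

Replace $y$ by the normal vector with the same covariance, and call the resulting expectation $\tilde\beta$. By Lindeberg's replacement of summands, $\beta$ and $\partial\beta/\partial t$ differ from $\tilde\beta$ and $\partial\tilde\beta/\partial t$ by at most $Cn^{-1/2}N^{17}\le n^{-1/3}$.

Except on an event of probability at most $CNe^{-n^\epsilon}$, which depends only on the $\xi$'s, all offsets are at most $3n^{-\epsilon}$. That event contributes less than $1/n$ to $\tilde\beta$. It also contributes less than $1/n$ to $\partial\tilde\beta/\partial t$, because the $\zeta$'s keep the conditional density below $N^4$.

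Off that event, fix the offsets, and let $G(t)$ be the resulting conditional value of $\tilde\beta$. It is the d.f. of a variable $Y$ as in B. The normal vector is the restriction of some $B_F$ to a grid, so $EY\le\mu_n$. If $Y$ is constant, then $G=1$ for $t>\mu_n$. Otherwise put $x=2(t-\mu_n)>0$. By B, we have $\psi(t)\ge x$ and $\psi'(t)\le2\psi(t)/x$. Hence
$$\frac{G'(t)}{G(t)}\le\frac2x\,\sup_{s\ge x}\frac{s\varphi(s)}{\Phi(s)}\le\kappa(t).$$
For $x\le1$, the last inequality holds because the supremum is at most $2\varphi(1)<\frac12$ and $\kappa=1/x$. For $x\ge1$, the supremum is attained at $s=x$, and $\kappa=2\varphi(x)/\Phi(x)$. In the range considered, $\kappa\le\log n$. Averaging over the offsets gives (b).

Finally, B shows that $G(t_\alpha+2/\log n)\ge\Phi(\Phi^{-1}(1-\alpha)+2/\log n)$, and this gives (c). ∎

**LEMMA 10.** *Let $0\le t_1<t_2\le n^{10\epsilon}$. Suppose that $\beta$ is bounded below by a positive constant for $t_1\le t\le t_2$. Then there is a function $\vartheta(p,t)$ such that, on this range,*
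$$|\vartheta-1/\beta|_1\le n^{-1/4},\qquad E_F\{\vartheta(\hat p,t)\Psi'\}=1+e_0,$$
*where $\|e_0\|_{k+2}\le Ce^{-N}$.*

PROOF. By Lemma 9(a) and the rule for differentiating a composite function, $|1/\beta|_j\le N^{20j}$ for $1\le j\le2q$.

Let $\mathcal Bf(p,t)=Ef(\hat p,t)$ be the Bernstein operator. A $j$th derivative of $\mathcal Bf$ along edges equals $k(k-1)\cdots(k-j+1)k^{-j}$ times the expectation of the same derivative of $f$ at a random point $p'$. This point is obtained from $\hat p$ by replacing $j$ of the observations by uniform points on the edges concerned. Thus $E\sum_c|p'_c-p_c|\le(N/k)^{1/2}+2j/k$. It follows that
$$|(1-\mathcal B)f|_j\le n^{-1/3}|f|_{j+1},\qquad j<2q .$$

Put $\vartheta=\sum_{i<q}(1-\mathcal B)^i(1/\beta)$. Then $|\vartheta-1/\beta|_1\le2n^{-1/3}N^{40}\le n^{-1/4}$. Also
$$\beta\,\mathcal B\vartheta=1-b,\qquad b=\beta\,(1-\mathcal B)^q(1/\beta),$$
and $|b|_j\le n^{j-q/4}$ for $j\le q$. Since the blocks are independent, the expectation in the lemma is $1-E_Fb(p,t)$.

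The values of $F$ at the upper vertices of the cells, other than $(1,\dots,1)$, are $N-1$ affine coordinates for the simplex. Differentiation in one of them is a sum of at most $2^m$ differentiations along edges. By Lemma 3, $b$ therefore agrees on our range with a form satisfying $[\,\cdot\,]\le n^{CN-q/4}\le e^{-N}$. Now use (2.4). ∎

Extended continuously by constants outside $[t_1,t_2]$, the function $\vartheta(\hat p,t)$ is a form in $r$ with $[\vartheta]\le n^2$. Put $r_2=n^{-1/2+10\epsilon}$.

**LEMMA 11.** *Let $\chi$ be a form, depending on the observations, with $[\chi]\le n^2$. For some $l\le n-n^{1-3\epsilon/4}$, each of the functions*
$$E_F\{\chi\Psi'(1-\Psi'')\}\qquad\text{and}\qquad1\{r\ge r_2\}\,E_F(1-\Psi')$$
*satisfies $\|\cdot\|_l\le\exp(-n^{12\epsilon}/7)$.*

PROOF. Expand $\Psi''$ by (3.1) with $\kappa=\eta/3$. The part containing $X$ has size at most $n^2\exp(-n^{12\epsilon}/6)$, and its only cone is $\Psi'$. Lemma 5, with $\rho=n^{-1/2+5\epsilon}$, multiplies this by $\exp(7n^{7\epsilon})$.

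Consider a term containing $Y_i$, at a point where it does not vanish. Since $\Psi'>0$, we have $|F-S|<r-\eta$ at every coarse vertex. The face $\ell_i$ differs by at most $m/n_0$ from $\sigma\{F(x)-S(x)\}$, for a fine vertex $x$ and a sign $\sigma$. By (3.2),
$$\sigma\{F(x)-S(x)\}>r-\eta/2 .$$
If $\sigma=+1$, let $x'$ be the greatest coarse vertex $\le x$. If $\sigma=-1$, let $x'$ be the least coarse vertex $\ge x$. Let $\Omega$ be the difference of the two nested sets $\{z\le x\}$ and $\{z\le x'\}$. In both cases
$$F(\Omega)>S(\Omega)+\eta/2 .$$
The set $\Omega$ is a union of at most $m$ disjoint rectangles. It lies in a union of $m$ coarse slabs, so its relative frequency in the second block is at most $2m/K$.

To the terms with $S(\Omega)\le3m/K$, apply Lemma 4 on the main block, with $\rho=\eta/2$ and $v=4m/K$. In the other terms, $F(\Omega)$ exceeds the relative frequency in the second block by at least $m/K$. Apply Lemma 4 to them on that block, with $\rho=m/K$ and $v=1$. No face refers to the second block. In both cases the size becomes at most $\exp(-n^{30\epsilon}/C)$, and the radius is at most $3\eta$. Lemma 5, with $\rho=n^{-1/2+16\epsilon}$, multiplies the size by only $\exp(7n^{29\epsilon})$. This proves the first assertion.

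For the second, expand $\Psi'$ by (3.1) with $\kappa=r_2/3$. Then $[X]\le\exp(-n^{12\epsilon}/6)$, and (2.4) applies. For $r\ge r_2$, a term containing $Y_i$ vanishes unless $\ell_i(F)-\ell_i(S)>r_2/2$. Lemma 4 reduces the size of these terms to $\exp(-n^{20\epsilon}/C)$. Lemma 5, with $\rho=r_2$, multiplies it by $\exp(7n^{12\epsilon})$.

In all cases at most $n_0(1+2n^{-1/6})+Ck$ observations are used, and this is less than $n-n^{1-3\epsilon/4}$. ∎

## 6. Completion of the proofs

PROOF OF THEOREM 1. Take $t_1=\mu_n+1/\log n$ and $t_2=n_0^{1/2}r_2$. By Lemma 9(b), $\beta\ge1/3$ on $[t_1,t_2]$, so Lemma 10 applies. The two lemmas give
$$\partial\log\vartheta/\partial t\ge-\kappa-n^{-1/5},\qquad\vartheta(p,t_2)\le1+Cn^{-1/4}.\tag{6.1}$$
Define
$$H_n(t)=(1-n^{-1/5})\,H(t-3n^{-\epsilon})\exp\{n^{-1/5}(t-t_2)\},\qquad\Theta(t)=H_n(t)\,\vartheta(\hat p,t)$$
for $t_1\le t<t_2$. Let both functions be 0 for $t<t_1$ and 1 for $t\ge t_2$. By (6.1), $\Theta$ is a d.f. for every value of $\hat p$. Hence
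$$U=E_F\{\Theta\,\Psi'\,\Psi''\}$$
has a representation (2.1) by probability measures on proper gauges.

Write $U=H_n+e$. Then $e=0$ for $t<t_1$, and in particular for $r<r_0$. Elsewhere,
$$e=H_ne_0-H_nE_F\{\vartheta\Psi'(1-\Psi'')\}\qquad(t_1\le t<t_2),$$
$$e=-E_F(1-\Psi')-E_F\{\Psi'(1-\Psi'')\}\qquad(t\ge t_2).$$
By Lemmas 10 and 11, $\|e\|_l\le\exp(-n^{11\epsilon})$ for some $l\le n-n^{1-3\epsilon/4}$.

Apply Lemma 6 to $e$ and the reservoir of Lemma 8. Put $\delta=\exp(-n^\epsilon)$. We obtain $V\in\mathcal P_n^*$, of mass at most $\delta$, such that for all $r\ge0$
$$U+V=H_n+h.\tag{6.2}$$
Here $h$ depends on $r$ alone and has mass at most $\delta$.

The measures which represent $(U+V)/(1+\delta)$ have total measure at most one. Put the missing probability on the constant gauge 1, which is proper. Letting $r\to\infty$ in (6.2), we see that the expected missing probability does not depend on $F$ and is at most $\delta$. Lemma 1 now gives a procedure whose loss has the same law for all $F\in\mathfrak F^c$. For the finitely many small $n$, take $g_n\equiv0$, whose loss is always 1. This proves (i).

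By the definition of mass, $h$ and the atom at 1 contribute $O(n^{j/2}\delta)$ to the $j$th moment of $n^{1/2}\Delta$. On $[t_1,t_2)$, $H_n(t)$ differs from $H(t-3n^{-\epsilon})$ by $O(n^{-1/5}t_2)$. Also $t_2\le n^{10\epsilon}$, $t_1\to\mu$, and $n_0/n\to1$. Hence the law of $n^{1/2}\Delta$ converges to $H$, and its $j$th moment converges whenever $10\epsilon(j+1)<1/5$. The limit does not depend on $\epsilon$. Letting $\epsilon$ tend to zero sufficiently slowly with $n$, we obtain one sequence of procedures for which all moments converge. ∎

PROOF OF THEOREM 2. Take $t_1=t_\alpha+2/\log n$, $t_2=t_1+1$, and $r_n=n_0^{-1/2}t_1$. Then $r_n\ge r_0$. By Lemma 9(c), Lemma 10 applies. With $a=1-\alpha+n^{-1/5}$, these lemmas show that $0\le a\vartheta(\hat p,t_1)\le1$. Hence
$$U=aE_F\{\vartheta(\hat p,t_1)\Psi'\Psi''\}$$
is represented by measures on proper gauges of total measure at most one. By Lemmas 10 and 11, its value at $r=r_n$ is $a+e(F,r_n)$, where $\|e\|_l\le\exp(-n^{11\epsilon})$.

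Add $V$, divide by $1+\delta$, and complete with the constant gauge 1, as before. The probability that the loss is at most $r_n$ is then independent of $F$, and is at least $a/(1+\delta)\ge1-\alpha$. Mixing with the procedure $g\equiv0$ reduces it to exactly $1-\alpha$.

For the last assertion, suppose that $n^{1/2}r_n\le t<t_\alpha$ for infinitely many $n$. Choose $t'\in(t,t_\alpha)$ and $F$ with $P\{B_F^*>t'\}>\alpha$. Let $W$ increase continuously from 0 at $t$ to 1 at $t'$, and be constant on either side. The left side of (1.2) is then at most $\alpha$, while the right side exceeds $\alpha$. This is a contradiction. ∎

## 7. Remarks

**A.** The relative cost in Theorem 1 is at most $0.262/\mu$. The constant $\mu$ is nondecreasing in $m$. For $m=2$, the uniform distribution on the antidiagonal makes $B_F^*$ the range of a Brownian bridge, whose mean is $(\pi/2)^{1/2}$. This gives the ratio $1.21$ mentioned in Section 1.

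For general $m$, spread probability $1/m$ uniformly over each of the cubes $\{z_i>\frac12,\ z_j\le\frac12\text{ for }j\ne i\}$. Every union of these cubes is cut out by a set $\{z\le x\}$. Hence $B_F^*$ is at least half the sum of the absolute values of the $m$ corresponding normal variables, and $\mu\ge\{(m-1)/2\pi\}^{1/2}$. Thus the relative cost, in the limit as $n\to\infty$, is $O(m^{-1/2})$.

**B.** The procedures of Theorem 1 have constant risk on $\mathfrak F^c$ for all weight functions $W(\Delta)$ at once. This is the property of $S_n$ in one dimension whose absence is the main obstacle in [1].

**C.** The irregularity of the estimates is immaterial in Theorem 2. Since $F$ is nondecreasing, the limits $g_n\pm r_n$ may be replaced by their monotone envelopes. This leaves the event of coverage unchanged and does not widen the band.

**D.** We have not shown that the constant $0.261\ldots$ is best possible, nor that some positive cost is necessary when $m>1$. We also do not know whether Theorem 1 remains true if the estimates must be d.f.'s, if randomization is forbidden, or if the loss for observations in $R^m$ is taken over finite points only.
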